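# Short proofs for the connectivity and K-C inequalities of the Generalized Directed Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral study of the Generalized Directed Rural Postman Problem by Ávila, Corberán, Plana and Sanchis has two principal results. Their connectivity inequalities induce facets under strong connectivity and covering conditions, and their K-C inequalities are valid. We give short proofs of both that use no results on other polyhedra. The facet theorem keeps its original hypotheses. The validity theorem leaves out only one degenerate case, in which we show that the inequality can fail. We also prove that a second family of connectivity inequalities, left open in that study, induces facets when the graph and both sides of the cut are strongly connected and every customer has at least two arcs outside the cut.

**Keywords**: Generalized Directed Rural Postman Problem, Close-Enough Arc Routing Problem, facets, K-C inequalities.

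## 1 Introduction

Consider a directed graph $G=(V,A)$ with nonnegative arc costs, a depot, and a family $\mathbb H=\{H_1,\dots,H_L\}$ of nonempty arc sets, which may overlap. Each set represents a customer, who can be serviced from any of its arcs. The Generalized Directed Rural Postman Problem (GDRPP) asks for a cheapest closed walk through the depot that meets every set of the family.

The problem goes back to Drexl (see [8]). Shuttleworth et al. [12] applied it to remote meter reading, and Hà et al. [9] solved it by branch-and-cut under the name Close-Enough Arc Routing Problem. Ávila, Corberán, Plana and Sanchis [2] based a further algorithm on a study of its polyhedron. They do not single out a main theorem, so we treat both results in which that study culminates:

- Theorem 9 of [2] gives conditions under which the general connectivity inequalities induce facets. Its proof combines affinely independent points of two other polyhedra in a block matrix. It relies on dimension and facet theorems for the Directed General Routing Problem (DGRP) [1], and on the dimension of the set covering polytope [3].
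- Theorem 11 of [2] asserts the validity of the K-C inequalities, which generalize those of Corberán and Sanchis [6]. Its proof takes their validity for the DGRP as known, examines five patterns of service, and leaves the other patterns to a similar argument.

Polyhedral studies of distance-constrained and profitable variants appeared later [5, 4]. They concern different polyhedra. We know of no proofs of the two theorems other than those in [2], which are therefore our point of comparison.

In this work we prove both theorems from the definitions. For the facet theorem (Theorem 2), we make small changes to one closed walk and read off the coefficients of any equation of the face. For the K-C inequalities (Theorem 5), one estimate handles all patterns of service at once, after which it remains to count edges on a cycle. This theorem assumes that the inequality involves at least one arc or customer between its two end sets, or that the depot lies in an end set. The assumption is not explicit in [2], but it cannot be dropped. The same arguments give the dimension theorem and the parity inequalities of [2]. They also settle the facet conjecture of [2, Section 3.2] when both sides of the cut are strongly connected.

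The tools are classical. The indirect method for facets and the use of vertex potentials are textbook material (see, e.g., [11]). Reading coefficients as counts of nested cuts, each crossed an even number of times, is familiar from the path inequalities of Cornuéjols, Fonlupt and Naddef [7]. Letchford [10] describes how inequalities for their problem carry over to general routing problems. Our contribution is to apply these tools directly to the GDRPP, together with the estimate in Lemma 3.

## 2 Problem formulation

We follow the notation of [2]. The depot is vertex 1, and $A_R=H_1\cup\dots\cup H_L$. For $S\subseteq V$, the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ consist of the arcs leaving $S$, entering $S$, and lying inside $S$. We put $\delta(S)=\delta^+(S)\cup\delta^-(S)$, $A_R(S)=A_R\cap A(S)$ and $G(S)=(S,A(S))$. The set of arcs from $S$ to $S'$ is $(S:S')$, and $x(D)=\sum_{a\in D}x_a$.

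A *tour* is a pair $x\in\mathbb Z_{\ge0}^{A}$, $y\in\{0,1\}^{A_R}$ such that

$$x(\delta^+(v))-x(\delta^-(v))=0\qquad \forall v\in V, \tag{1}$$

$$x(\delta^+(S))\ge 1\qquad \forall S\subseteq V\setminus\{1\}\text{ with some }H_m\subseteq A(S)\cup\delta(S), \tag{2}$$

$$x(\delta^+(S))\ge y_a\qquad \text{for all other }S\subseteq V\setminus\{1\},\ \forall a\in A_R(S), \tag{3}$$

$$y(H)\ge1\qquad \forall H\in\mathbb H, \tag{4}$$

$$x_a\ge y_a\qquad \forall a\in A_R. \tag{5}$$

An arc $a$ is *serviced* if $y_a=1$. A *cover* is a subset of $A_R$ that meets every $H\in\mathbb H$. We identify a cover with its incidence vector, and a closed walk with the vector counting its traversals of each arc.

**Lemma 1** *(a) If a closed walk $x$ through the depot traverses all arcs of a cover $Y$, then $(x,Y)$ is a tour. (b) For every tour $(x,y)$, some closed walk $x'\le x$ through the depot traverses all serviced arcs.*

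**Proof:** (a) A closed walk through the depot that visits $S\subseteq V\setminus\{1\}$ must leave $S$. This gives (2) and (3), and the other constraints are immediate.

(b) By (1), each weak component of the multigraph on $V$ with $x_a$ copies of each arc $a$ is Eulerian. If a component avoiding the depot contained a serviced arc, its vertex set would violate (2) or (3). So an Euler tour of the component of the depot will do. ♦

## 3 The GDRPP polyhedron

Let $\mathrm{GDRPP}(G)$ denote the convex hull of the tours.

### 3.1 Basic properties

Consider a valid inequality, let (E) be the corresponding equation, and call a tour *tight* if it satisfies (E). Suppose that some tours are tight and some are not. The inequality induces a facet if every linear equation satisfied by all tight tours is a linear combination of (1) and (E). Indeed, the tight tours then affinely span a hyperplane of the solution space of (1), while $\mathrm{GDRPP}(G)$ lies in that space and not in the hyperplane.

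**Lemma 2** *Let $G(U)$ be strongly connected, and let $\alpha x+\beta y=\gamma$ be an equation with $\alpha w=0$ for every closed walk $w$ in $G(U)$. By adding multiples of the equations (1) for $v\in U$, we can make $\alpha$ vanish on $A(U)$ without changing it on $A(V\setminus U)$.*

**Proof:** Fix a root in $U$. Any two walks in $G(U)$ from the root to $v$ have the same $\alpha$-weight $\pi_v$, because the same return walk closes both. Hence $\alpha_{uv}=\pi_v-\pi_u$ on $A(U)$. Now add $\pi_v$ times equation (1) for each $v\in U$. ♦

As a first use we recover [2, Theorem 1], although we will not need it later.

**Theorem 1** *For strongly connected $G$, the dimension of $\mathrm{GDRPP}(G)$ is $|A|+|A_R|-|V|+1$ exactly when every $H\in\mathbb H$ has at least two arcs.*

**Proof:** The system (1) has rank $|V|-1$, and a set $H=\{a\}$ forces the further equation $y_a=1$. Suppose there is no such set, and let $\alpha x+\beta y=\gamma$ hold for all tours. Take a closed walk $\bar x$ traversing every arc. Comparing the tours $(\bar x,A_R)$ and $(\bar x+w,A_R)$, for closed walks $w$, lets us make $\alpha=0$ by Lemma 2. Comparing $(\bar x,A_R)$ with $(\bar x,A_R\setminus\{a\})$ gives $\beta_a=0$. Thus $\gamma=0$, and the equation was a combination of (1). ♦

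### 3.2 Connectivity inequalities

Fix $S\subseteq V\setminus\{1\}$ and $H_m\in\mathbb H$, and write $T=V\setminus S$ and $B=H_m\cap A(T)$. The associated connectivity inequality is

$$x(\delta^+(S))+y(B)\ge1. \tag{6}$$

It is valid: if $y(B)=0$, then a serviced arc of $H_m$ has an end in $S$, so the walk of Lemma 1(b) leaves $S$.

**Theorem 2** *Inequality (6) induces a facet of $\mathrm{GDRPP}(G)$ provided that*

- *(i) $G$, $G(S)$ and $G(T)$ are strongly connected,*
- *(ii) every $H\in\mathbb H$ has at least two arcs outside $\delta(S)\cup B$, and*
- *(iii) there is no $H\in\mathbb H$ with $H\cap A(T)\subsetneq B$.*

This is Theorem 9 of [2], where strong connectivity of $G$ is carried over from the dimension theorem. For $B\neq\emptyset$, condition (iii) is the second of its two numbered conditions and implies the first. For $B=\emptyset$ it is vacuous, and we obtain Theorem 7 of [2].

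**Proof:** By (ii), $H_m$ has an arc inside $S$. So $S\ne\emptyset$, and by (i) both $\delta^+(S)$ and $\delta^-(S)$ are nonempty. For $e\in\delta^+(S)$ and $f\in\delta^-(S)$, condition (i) gives a closed walk $x^{ef}$ that visits every vertex, traverses all of $A(S)\cup A(T)$, and crosses the cut only once through $e$ and once through $f$. By (ii), the set

$$Y=A_R\setminus(\delta(S)\cup B)$$

is a cover, and it remains one when any single arc is removed. The tours $(x^{ef},Y)$ are tight, and the tours $(2x^{ef},Y)$ are not.

Let $\alpha x+\beta y=\gamma$ hold for all tight tours. We reduce it to $0=0$ by adding multiples of (1) and (E).

*Step 1: $\alpha=0$.* Adding a closed walk of $G(S)$ or of $G(T)$ to $x^{ef}$ keeps the tour $(x^{ef},Y)$ tight. By Lemma 2 we may therefore assume that $\alpha$ vanishes outside $\delta(S)$. Then $\alpha_e+\alpha_f=\gamma-\beta(Y)$ for all $e$ and $f$, so $\alpha$ is constant on $\delta^+(S)$ and constant on $\delta^-(S)$. Summing (1) over $S$ gives $x(\delta^+(S))-x(\delta^-(S))=0$, and a multiple of this equation clears $\alpha$ on $\delta^-(S)$. A multiple of (E) then clears it on $\delta^+(S)$.

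*Step 2: $\beta_a=0$ for $a\in A_R\setminus B$.* Choose $e$ and $f$ so that $x^{ef}$ traverses $a$. Both $(x^{ef},Y\cup\{a\})$ and $(x^{ef},Y\setminus\{a\})$ are tight tours, so $\beta_a=0$. It follows that $\gamma=\beta(Y)=0$.

*Step 3: $\beta_b=0$ for $b\in B$.* By (iii), each set $H\cap A(T)$ either has an arc outside $B$ or equals $B$. Hence $Y_b=(A_R(T)\setminus B)\cup\{b\}$ is a cover. Let $x^0$ be a closed walk in $G(T)$ through the depot that traverses all of $A(T)$. The tour $(x^0,Y_b)$ is tight, so $\beta_b=\beta(Y_b)=\gamma=0$. ♦

The same steps apply to inequalities (3), whose status was left open in [2].

**Theorem 3** *Let $S\subseteq V\setminus\{1\}$ be such that no $H\in\mathbb H$ lies in $A(S)\cup\delta(S)$, and let $a_0\in A_R(S)$. If $G$, $G(S)$ and $G(V\setminus S)$ are strongly connected and $|H\setminus\delta(S)|\ge2$ for all $H\in\mathbb H$, then $x(\delta^+(S))\ge y_{a_0}$ induces a facet of $\mathrm{GDRPP}(G)$.*

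**Proof:** Keep $T$, $x^{ef}$ and $x^0$ as above, and take $Y=A_R\setminus\delta(S)$, which contains $a_0$. Again $(x^{ef},Y)$ is tight and $(2x^{ef},Y)$ is not. Step 1 is unchanged, and the comparison in Step 2 gives $\beta_a=0$ for all $a\ne a_0$. The tour $(x^{ef},Y)$ then gives $\beta_{a_0}=\gamma$. By the assumption on $S$, the set $A_R(T)$ is a cover, and the tight tour $(x^0,A_R(T))$ gives $\gamma=0$. ♦

The conjecture printed in [2] asks for strong connectivity of $G$ and $G(V\setminus S)$ only. Presumably $G(S)$ was intended, as this hypothesis cannot be dropped. To see this, take an instance of Theorem 3 and add a vertex $s$ with arcs $(1,s),(s,1)\notin A_R$. The inequality for $S\cup\{s\}$ meets the printed conditions. However, it is the sum of $x_{s1}\ge0$ and the inequality for $S$, and its face is strictly contained in the facet for $S$.

### 3.3 Parity inequalities

The parity and K-C inequalities have a term in common. Let $C\subseteq A$, $F\subseteq C\cap A_R$ and $H_{n_1},\dots,H_{n_q}\in\mathbb H$ be such that $F,\ H_{n_1}\cap C,\dots,H_{n_q}\cap C$ are pairwise disjoint. Put

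$$p=|F|+q,\qquad \rho(y)=2y(F)-|F|+\sum_{i=1}^q\bigl(1-2y(H_{n_i}\setminus C)\bigr).$$

**Lemma 3** *Every tour satisfies $\rho(y)\le x(C)-|x(C)-p|$.*

**Proof:** We have $\rho(y)=2r-p$, where $r=y(F)+\sum_i\bigl(1-y(H_{n_i}\setminus C)\bigr)$. Clearly $r\le p$. By (4), disjointness and (5), also

$$r\le y(F)+\sum_i y(H_{n_i}\cap C)\le x(C).$$

Therefore $\rho(y)\le2\min\{x(C),p\}-p=x(C)-|x(C)-p|$. ♦

Theorem 10 of [2] follows at once.

**Theorem 4** *If $C=\delta(S)$ for some $S\subseteq V$ and $p$ is odd, then $x(C)\ge\rho(y)+1$ is valid for $\mathrm{GDRPP}(G)$.*

**Proof:** By (1), $x(C)$ is even. Hence $|x(C)-p|\ge1$ in Lemma 3. ♦

### 3.4 K-C inequalities

Let $M_0,M_1,\dots,M_K$ partition $V$, with $K\ge3$. We call $M_0$ and $M_K$ the *end sets* and the others the *inner sets*. Take $C=(M_0:M_K)\cup(M_K:M_0)$, and choose $F$ and $H_{n_1},\dots,H_{n_q}$ as in Section 3.3, now with $p$ even. For each inner set $M_j$, let $\sigma_j(y)$ be one of the following:

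- the constant $1$, allowed only if $M_j$ contains the depot;
- $1-y(H_{m_j}\setminus A(M_j))$, for some $H_{m_j}\in\mathbb H$;
- $y_{a^j}$, for some $a^j\in A_R(M_j)$.

In the notation of [2], the first two choices make up $I_1$ and the third makes up $I_2$. The K-C inequality is

$$(K-2)\,x(C)+\ell(x)\ \ge\ (K-2)\,\rho(y)+2\sum_{j=1}^{K-1}\sigma_j(y), \tag{7}$$

where

$$\ell(x)=\sum_{\substack{0\le i,j\le K\\ \{i,j\}\ne\{0,K\}}}|i-j|\;x(M_i:M_j).$$

This is inequality (14) of [2]. The sum printed there excludes only the pair $(0,K)$, and keeping the pair $(K,0)$ would merely weaken (7). We do not need the assumptions of [2] that each $G(M_j)$ is strongly connected and that the chosen customers meet $C$ or $A(M_j)$.

**Theorem 5** *If $p>0$, or if the depot lies in an end set, then inequality (7) is valid for $\mathrm{GDRPP}(G)$.*

**Proof:** Let $(x,y)$ be a tour. The coefficients of $x$ in (7) are nonnegative, so by Lemma 1 we may assume that $x$ is a closed walk through the depot. Let $z=x(C)$, and let $n\le K-1$ be the number of inner sets that the walk visits. Always $\sigma_j(y)\le1$, and by (4) and (5) we have $\sigma_j(y)\le0$ when $M_j$ is not visited. Hence $\sum_j\sigma_j(y)\le n$, and by Lemma 3 it suffices to prove

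$$\ell(x)+(K-2)\,|z-p|\ \ge\ 2n. \tag{8}$$

For $t=1,\dots,K$, put

$$d_t=x\bigl(\delta(M_0\cup\dots\cup M_{t-1})\setminus C\bigr).$$

An arc outside $C$ that joins $M_i$ and $M_j$, with $i<j$, is counted exactly in $d_{i+1},\dots,d_j$. Thus $\ell(x)=d_1+\dots+d_K$. Each of the $K$ cuts contains $C$ and is crossed an even number of times, so every $d_t$ has the parity of $z$.

*If $z$ is odd*, then every $d_t\ge1$ and $|z-p|\ge1$. The left side of (8) is at least $K+(K-2)\ge2n$.

*If $z$ is even*, then every nonzero $d_t$ is at least 2. Arrange the $K$ nodes $M_0\cup M_K,M_1,\dots,M_{K-1}$ in a cycle whose edge $t$ joins the nodes containing $M_{t-1}$ and $M_t$. Each step of the walk either stays at a node or moves between two nodes joined by a path of edges with $d_t>0$. These edges therefore connect all visited nodes. If the walk meets $M_0\cup M_K$, there are $n+1$ such nodes, and $\ell(x)\ge2n$. Otherwise $\ell(x)\ge2(n-1)$ and $z=0$. The depot is then in an inner set, so $p\ge2$, and the term $(K-2)|z-p|$ supplies the missing 2. ♦

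In the remaining case, where $p=0$ and the depot is in an inner set, (7) can fail. Take the cycle $u,1,v,w,u',u$ with arcs in both directions, and a single customer $H_1=\{(v,w),(w,v)\}$. Let $M_0=\{u\}$, $M_1=\{1\}$, $M_2=\{v,w\}$ and $M_3=\{u'\}$, with $p=0$, $\sigma_1=1$ and $\sigma_2=1-y(H_1\setminus A(M_2))=1$. For the walk $1,v,w,v,1$, the left side of (7) is 2 and the right side is 4. Theorem 11 of [2] must therefore be read with this case excluded.

## 4 Conclusions

We have proved the facet theorem for the connectivity inequalities under its original hypotheses, and the validity of the K-C inequalities outside a degenerate case in which they can fail. Neither proof needs the DGRP polyhedron or the set covering polytope. The first argument also shows that inequalities (3) induce facets under the conditions of Theorem 3. We have not addressed when the parity and K-C inequalities induce facets.
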